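# On the Universality of Majority Votes for Structured Output Ensemble Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether weighted majority votes over a set of structured output classifiers can learn everything that is learnable from that set. With signed weights, we prove that exactly two rounds of voting are needed: $(i)$ a vote of votes learns every class of finite DS dimension at the optimal rate, whatever the number of outputs, and $(ii)$ a class of DS dimension one defeats every single vote, for all weights, all output embeddings and any number of voters. For plurality votes with nonnegative weights, no bounded number of rounds suffices, yet iterated majorities of three attain the optimal expected risk. Votes taken label by label fail with any number of rounds.

## 1 Introduction

When the outputs to be predicted are sequences, trees or sets of labels, there are so many of them that a useful guarantee should not depend on their number. In practice, such problems are often handled by ensemble methods, which combine the predictions of many voters (Cortes et al., 2014). Laviolette et al. (2014) gave these methods a common form: embed the outputs in a Hilbert space, average the embedded predictions, and return the nearest output. They extended the $\mathcal C$-bound to this vote, with the aim of carrying the binary theory of majority votes over to complex outputs. They closed by asking which conditions on the voters make such an ensemble succeed, as Mukherjee and Schapire (2013) had determined for multiclass boosting.

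On the theoretical side, the strongest justification of binary voting is that a majority vote over a class learns that class at the optimal rate (Hanneke, 2016; Larsen, 2023). For complex outputs, learnability is governed by the DS dimension (Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022), and Pabbaraju (2026) recently obtained the optimal rate. His learner is built from one-inclusion predictors, which lie outside the class.

Simpler forms of learner are known to fail. Daniely and Shalev-Shwartz (2014) ruled out returning one member of the class, and Hou (2026) ruled out local regularization. The closest work to ours is that of Asilis et al. (2025). They bound the risk of majority votes by the graph dimension, which can grow with the number of outputs. They also show that no aggregation of a fixed finite number of proper learners is universal. That argument counts voters, so it does not apply to a PAC-Bayesian vote, whose posterior may be spread over as many voters as it likes.

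Here we place no limit on the number of voters. What matters then is the number of *rounds* of voting, together with the sign of the weights.

| Weights | Embedding | Rounds | Learns every learnable class? |
|---|---|---|---|
| signed | any | one | no (Theorem 4) |
| nonnegative, then signed | one-hot, then any | two | yes, at the optimal rate (Theorem 2) |
| nonnegative | one-hot | bounded | no (Theorem 5) |
| nonnegative | one-hot | unbounded | yes, with optimal expected risk (Theorem 6) |
| signed | multilabel | unbounded | no (Theorem 7) |

In the negative results one of the voters is perfect. The obstacle is therefore statistical, and no weak learning condition removes it. The positive results concern the form that an optimal predictor can take. They use Pabbaraju's learner to choose the votes, and we make no claim of computational efficiency.

Section 2 recalls the binary case. Section 3 introduces the general setting and proves that two rounds are necessary and sufficient. Sections 4 and 5 treat multiclass and multilabel prediction, and Section 6 concludes.

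## 2 Majority Votes in Binary Classification

Let $\mathcal X$ be a countable input space, let $\mathcal Y=\{-1,+1\}$, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ be a set of voters. The risk of a classifier $f$ under a distribution $D$ is $R_D(f)=\Pr_{(x,y)\sim D}(f(x)\ne y)$. Throughout the paper $D$ is *realizable*: some $h^*\in\mathcal H$ has risk zero. A learner, which may be randomized, receives a sample $S\sim D^m$. The letter $C$ denotes universal constants.

If $\mathcal H$ has VC dimension $d$, a majority vote of members of $\mathcal H$ achieves risk $C(d+\ln\frac2\delta)/m$ with probability $1-\delta$ (Hanneke, 2016). Three voters are enough (Aden-Ali et al., 2024; Rawal and Zhivotovskiy, 2026).

When the margin $M$ of a vote has positive mean, its risk is at most the $\mathcal C$-bound $1-(\mathbf EM)^2/\mathbf EM^2$. The algorithm MinCq minimizes this quantity over a set of voters that contains $-h$ along with each $h$ (Laviolette et al., 2011). This amounts to allowing signed weights. In the binary case they are not needed for optimal learning. We will see that they matter for complex outputs.

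## 3 A General Setting for Learning with Votes of Complex Output Voters

### 3.1 Votes, Rounds and Learnability

From now on $\mathcal Y$ is any countable set. An *embedding* is an injective map $Y$ from $\mathcal Y$ to the unit sphere of a Hilbert space. We write $\mathcal H(x)=\{h(x):h\in\mathcal H\}$.

**Definition 1.** The *vote* of classifiers $g_1,\dots,g_T$ with real weights $w_1,\dots,w_T$ is
$$B_w(x)=\operatorname*{argmax}_{c\in\mathcal Y}\Big\langle Y(c),\sum_t w_t\,Y(g_t(x))\Big\rangle .$$
Ties are broken by an order on $\mathcal Y$ that does not depend on $x$, and a maximum that is not attained counts as an error. The vote is *convex* if $w$ is a probability vector, and is a *plurality vote* if $Y$ is the one-hot embedding. Members of $\mathcal H$ have zero rounds. A vote of classifiers with at most $r-1$ rounds has at most $r$ *rounds*.

Convex one-round votes are the majority votes of Laviolette et al. (2014), with classifiers as voters.

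A *pattern* on inputs $x_1,\dots,x_k$ is a vector $(h(x_1),\dots,h(x_k))$ with $h\in\mathcal H$. Two patterns are *$i$-neighbors* if they differ exactly in coordinate $i$. The inputs are *shattered* if there is a finite nonempty set of patterns in which every pattern has an $i$-neighbor for every $i$. Subsets of shattered sets are shattered. The *DS dimension* is the largest size of a shattered set. In upper bounds, $d\ge1$ is an integer that bounds this dimension.

**Theorem 1 (Pabbaraju, 2026).** *For every class of DS dimension at most $d$:*

*(a) some learner has risk at most $C(d+\ln\frac2\delta)/m$ with probability $1-\delta$;*

*(b) the one-inclusion learner, which is deterministic and ignores the order of its sample, has expected risk at most $d/(m+1)$.*

These rates are optimal up to constants (Hanneke et al., 2024).

### 3.2 Two Rounds Are Sufficient

Each input $x$ partitions $\mathcal H$ according to the value of $h(x)$. Two inputs $x,x'$ are *twins* if they induce the same partition. There is then a bijection $\tau:\mathcal H(x)\to\mathcal H(x')$ with $h(x')=\tau(h(x))$ for all $h\in\mathcal H$. Call a classifier $f$ *neutral* if $f(x)\in\mathcal H(x)$ for every $x$, and $f(x')=\tau(f(x))$ for all twins.

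**Lemma 1.** *A learner can output a neutral classifier $f$ and a finite set $X_0\subseteq\mathcal X$ such that*
$$\Pr_{(x,y)\sim D}\big(f(x)\neq y\ \text{ or }\ x\notin X_0\big)\le C\,\frac{d+\ln(2/\delta)}m$$
*with probability $1-\delta$. A learner can also make the expectation of the left-hand side at most $(d+1)/(m+1)$.*

*Proof.* Fix a representative of each class of twins. Use the bijections $\tau$ to move every training example to its representative. The moved distribution is realizable, so we may run a learner of Theorem 1 on the moved sample. At each representative $x$, replace a prediction outside $\mathcal H(x)$ by any member of $\mathcal H(x)$, which adds no error. Then carry the predictions back to the twins. The result is neutral, and its risk is no larger.

Next enumerate $\mathcal X$, and let $X_0$ be the shortest initial segment that contains the training inputs. The mass outside $X_0$ exceeds $\varepsilon$ with probability at most $e^{-\varepsilon m}$. By exchangeability, its expectation is at most $1/(m+1)$. ∎

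The next lemma shows that every rule that selects one group of agreeing voters is a linear combination of plurality votes. Call $w\in(0,\infty)^N$ *tie-free* if every partition $\Pi$ of $[N]$ has a unique heaviest block, denoted $g_w(\Pi)$. Let $(e_B)_{B\in\Pi}$ be the standard basis of $\mathbb R^\Pi$.

**Lemma 2.** *Let $\beta$ assign to each partition $\Pi$ of $[N]$ one of its blocks. There are finitely many tie-free vectors $w^t$ and reals $\lambda_t$ such that*
$$\sum_t\lambda_t\,e_{g_{w^t}(\Pi)}=e_{\beta(\Pi)}\qquad\text{for every }\Pi .$$

*Proof.* Fix a partition $\Pi$ with blocks $B_1,\dots,B_k$, where $k\ge2$, listed in any order. Call $\Pi'$ a *coarsening* of $\Pi$ if all its blocks are unions of blocks of $\Pi$. We first find tie-free vectors $w^I$, for $I\subseteq[k]$, such that
$$\sum_{I\subseteq[k]}(-1)^{|I|}e_{g_{w^I}(\Pi')}=\begin{cases}e_{B_1}-e_{B_k}&\text{if }\Pi'=\Pi,\\0&\text{if $\Pi'$ is not a coarsening of }\Pi.\end{cases}\tag{1}$$

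Consider the affine space on which $w(B_i)=1$ for all $i$. For disjoint nonempty sets $A,A'$, the form $w(A)-w(A')$ is constant on this space only if $A$ and $A'$ are unions of blocks of $\Pi$. By avoiding finitely many hyperplanes, we can thus choose a positive $w^\circ$ in the space such that $w^\circ(A)=w^\circ(A')$ holds only for such unions.

Obtain $w^I$ from $w^\circ$ by multiplying the weights in $B_i$ by
$$1+\epsilon\big(2^{-i}+\mathbf 1[i\in I]\big).$$
For small $\epsilon>0$, the winner in any partition is one of its $w^\circ$-heaviest blocks. If there are several of these, they are unions of blocks of $\Pi$, and the terms $2^{-i}$ separate their weights. So $w^I$ is tie-free.

Suppose that $\Pi'$ is not a coarsening of $\Pi$. If it has one $w^\circ$-heaviest block, the winner does not depend on $I$. If it has several, they cannot cover $[N]$, so they all miss some $B_i$. The winner then does not depend on whether $i\in I$. In both cases the alternating sum vanishes.

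For $\Pi'=\Pi$, the winner is $B_1$ if $I=\emptyset$, and $B_{\min I}$ otherwise. The sets with $\min I=i$ cancel for each $i<k$. Only $I=\emptyset$ and $I=\{k\}$ remain, which proves (1).

Now start from a single tie-free vector with coefficient one, and treat the partitions in decreasing order of their number of blocks. The coefficients in (1) sum to zero, so our coefficients will always sum to one. At $\Pi$, the difference between $e_{\beta(\Pi)}$ and the current value therefore has coordinate sum zero. It is a combination of vectors $e_B-e_{B'}$, and we remove it by adding multiples of (1). Apart from $\Pi$, this affects only partitions with fewer blocks, which are treated later. ∎

**Theorem 2.** *For every class $\mathcal H$ of DS dimension at most $d$ and every embedding $Y$, some learner outputs a signed vote $B_\lambda$ of finitely many convex plurality votes over $\mathcal H$ such that, with probability $1-\delta$,*
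$$R_D(B_\lambda)\le C\,\frac{d+\ln(2/\delta)}m .$$
*The votes of the first round and the weights $\lambda$ do not depend on $Y$.*

*Proof.* Take $f$ and $X_0$ from Lemma 1. Choose a finite set $\mathcal H_0\subseteq\mathcal H$ as follows. For each $x\in X_0$, include a voter with $h(x)=f(x)$. For each pair of inputs in $X_0$ that are not twins, include two voters that agree on exactly one input of the pair.

Inputs of $X_0$ that induce the same partition of $\mathcal H_0$ are now twins. As $f$ is neutral, the block $\{h\in\mathcal H_0:h(x)=f(x)\}$ is a function $\beta$ of the partition induced by $x$. Extend $\beta$ arbitrarily to the other partitions and apply Lemma 2. Let $g_t$ be the plurality vote over $\mathcal H_0$ with weights proportional to $w^t$. Replacing each $e_B$ by the embedding of the output proposed by the block $B$ gives
$$\sum_t\lambda_t\,Y(g_t(x))=Y(f(x))\qquad\text{for all }x\in X_0.\tag{2}$$
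The vectors $Y(c)$ are distinct and have unit norm, so $B_\lambda=f$ on $X_0$, without ties. ∎

### 3.3 Two Rounds Are Necessary

We now build a class in which the same two groups of voters compete on two inputs, and each group is right on one of them. We use the following result. Complexes of this kind were brought into learning theory by Brukhim et al. (2022), who used them to make the DS dimension large. We use them to keep it small.

**Theorem 3 (Januszkiewicz and Świątkowski, 2006, Section 19).** *For every $n\ge2$ there is a finite graph with no induced cycle of length $4$, $5$ or $6$, in which every maximal clique has $n$ vertices and every clique of $n-1$ vertices lies in at least two maximal cliques.*

In their terminology, this is the graph of a finite 7-large pseudomanifold of dimension $n-1$.

Call the maximal cliques *chambers*, and write $u\sim v$ for adjacency. Distinct vertices $u,v$ are *rivals through $P$* if $P$ has $n-1$ vertices and both $P\cup\{u\}$ and $P\cup\{v\}$ are chambers. Let $\Lambda(v)$ consist of $v$ and all its rivals.

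**Lemma 3.** *(a) No two members of $\Lambda(v)$ are adjacent. (b) A vertex adjacent to two members of $\Lambda(v)$ is adjacent to $v$.*

*Proof.* We claim that if $u,v$ are rivals through $P$, then every walk of at most four edges from $u$ to $v$ meets $P$. Otherwise, take a shortest path from $u$ to $v$ that avoids $P$. It is induced and has at most four edges. Each $p\in P$ is adjacent to both of its ends. If $p$ missed an inner vertex, then $p$ and a segment of the path would form an induced cycle of length $4$, $5$ or $6$. So $P$ and any edge of the path form a clique of $n+1$ vertices, which is impossible.

In particular, rivals are not adjacent. It remains to treat two distinct rivals $u,u'$ of $v$, through $P$ and $P'$. Suppose that $u\sim u'$, or that they have a common neighbor $z\not\sim v$. Neither $u'$ nor $z$ lies in $P$, because all of $P$ is adjacent to $v$. So a walk of at most two edges joins $u$ to $u'$ and avoids $P$.

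If $P=P'$, this contradicts the claim for $u,u'$. Otherwise, extend the walk from $u'$ to $v$ through a vertex of $P'\setminus P$. This contradicts the claim for $u,v$. ∎

**Theorem 4.** *For every $m\ge1$ there is a finite class of DS dimension one with the following property. Let a learner use $m$ examples to choose real weights on the class, an embedding and an order for ties. Then its one-round vote has expected risk at least $1/8$ for some realizable distribution.*

*Proof.* Take the graph of Theorem 3 with $n=2m$. Let $\mathcal Y$ consist of its vertices and its chambers. For a chamber $a$ and a vertex $v$, put
$$\ell_a(v)=\begin{cases}u&\text{if }a\cap\Lambda(v)=\{u\},\\ a&\text{if }a\cap\Lambda(v)=\emptyset .\end{cases}$$
By Lemma 3(a), these cases are exhaustive. Writing $V_u$ for the set of chambers that contain $u$, we have
$$\{a:\ell_a(v)=u\}=V_u\qquad\text{for all }u\in\Lambda(v).\tag{3}$$
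The inputs are the pairs $(v,\sigma)$, where $\sigma$ is a permutation of $\mathcal Y$. The voters are $h_a(v,\sigma)=\sigma(\ell_a(v))$.

*The dimension.* Suppose that two inputs, with vertices $v_1$ and $v_2$, are shattered. The permutations only rename outputs, so we ignore them. A pattern with a chamber in one coordinate determines its voter, and so has no neighbor in the other coordinate. Every pattern of the shattering set is therefore a pair $(u_1,u_2)\in\Lambda(v_1)\times\Lambda(v_2)$ that lies in a chamber. If $u_1=u_2$, a 1-neighbor would put two members of $\Lambda(v_1)$ in one chamber. Hence $u_1\sim u_2$ in every pattern.

Apply Lemma 3(b) to a pattern $(u_1,u_2)$ and its 1-neighbor $(u_1',u_2)$. This gives $u_2\sim v_1$. By symmetry, $u_1\sim v_2$ in every pattern. So $v_2$ is adjacent to both $u_1$ and $u_1'$, and Lemma 3(b) gives $v_2\sim v_1$.

By passing to a neighbor at most once in each coordinate, we find a pattern with $u_1\ne v_1$ and $u_2\ne v_2$. By Lemma 3(a), the vertices $u_1,u_2,v_1,v_2$ then form an induced cycle of length four. This is a contradiction.

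*The risk.* Draw a chamber $a$ uniformly. Let $D_a$ choose $v\in a$ and $\sigma$ uniformly, with output $h_a(v,\sigma)=\sigma(v)$. Given $a$ and the test vertex $v$, the sample avoids $v$ with probability $(1-1/n)^m\ge1/2$. Condition on this event and on $P=a\setminus\{v\}$.

The training vertices are now uniform on $P$. The vertex $v$ is independent of the sample, and uniform among the vertices that complete $P$ to a chamber. There are at least two such vertices, and they are pairwise rivals. Let $w$ be the learner's weights. With probability at least $1/2$, the vertex $v$ has a rival $u$ with $w(V_u)\ge w(V_v)$.

Fix such a $u$. Pair each $\sigma$ with the permutation $\sigma'$ obtained by exchanging the values $c=\sigma(v)$ and $c'=\sigma(u)$. Let $z$ and $z'$ be the weighted sums of embedded predictions at $(v,\sigma)$ and $(v,\sigma')$. By (3),
$$z-z'=\big(w(V_v)-w(V_u)\big)\big(Y(c)-Y(c')\big),$$
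and therefore
$$\langle z,Y(c)-Y(c')\rangle+\langle z',Y(c')-Y(c)\rangle\le0 .$$
If the vote were right on both inputs, both terms would be nonnegative. One of them would be positive, because the order for ties favors only one of $c$ and $c'$. So the vote errs for at least half of the permutations.

Averaged over $a$, the expected risk is at least $\frac12\cdot\frac12\cdot\frac12$. ∎

**Remark 1 (One class for all sample sizes).** Place countably many classes on disjoint sets of inputs, and let each voter output a new symbol $\bot$ outside its own set. Two inputs from different sets are never shattered: a pattern that is not $\bot$ on one of them has no neighbor in the other coordinate. On two or more inputs from the same set, the all-$\bot$ pattern has no neighbor. So the union has dimension at most $d$ if all the classes do, for any $d\ge1$. In the proof above, the foreign voters cancel in $z-z'$. Hence a single class of DS dimension one satisfies Theorem 4 for all $m$.

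**Remark 2 (Nonlinear scores).** Let the learner choose any real function on sets of voters, and predict the output whose set of supporters has the highest value, with ties counted as errors. By (3), at most one completion of $P$ is predicted correctly, so the expected risk is at least $1/4$. This covers products and ratios of posterior weights. It also covers weighted sums of tests of the multiclass $\omega$-margin of Laviolette et al. (2014).

## 4 Specialization to Multiclass Prediction

In this section, all votes are plurality votes.

### 4.1 From Signed Weights to the $\mathcal C$-Bound

Suppose that there are $Q\ge2$ outputs. The *complement* of a classifier $g$ is the voter $\bar g=(\mathbf 1-Y(g))/(Q-1)$, which spreads its ballot over the outputs that $g$ rejects. It takes values in the convex hull of the embedded outputs, as Laviolette et al. (2014) require. Their margin is the weight of the true output minus the largest weight of another output.

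**Corollary 1.** *For finite $\mathcal H$ and $\mathcal Y$, the predictor of Theorem 2 can be taken to be a convex vote of plurality votes and their complements. Whenever its risk $R$ is below $1/2$, its $\mathcal C$-bound equals $4R(1-R)$.*

*Proof.* Take $\mathcal H_0=\mathcal H$, so that (2) holds on all inputs. Give weight $\lambda_t$ to $g_t$ if $\lambda_t>0$, give weight $(Q-1)|\lambda_t|$ to $\bar g_t$ otherwise, and normalize. The mean ballot is $\kappa Y(f(x))+\kappa'\mathbf 1$ for constants $\kappa>0$ and $\kappa'$. The margin is thus $\kappa$ when $f(x)=y$, and $-\kappa$ otherwise. The $\mathcal C$-bound is $1-(1-2R)^2$. ∎

### 4.2 Convex Votes Need Unboundedly Many Rounds

Without complements, an output with very few supporters can only gain ground slowly. We exploit this with a variant of the Cantor class of Daniely and Shalev-Shwartz (2014), in which a wrong answer reveals only a prefix of the voter's name.

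**Theorem 5.** *For all $m,r\ge1$ there is a class of DS dimension at most two, with $\log_2|\mathcal X|\le\log_2|\mathcal H|\le2(r+2)^{2m}$, that has the following property. Every learner that uses $m$ examples and outputs at most $r$ rounds of convex plurality votes has expected risk at least $1/4$ for some realizable distribution. A single countable class of DS dimension at most two has this property for all $m$ and $r$.*

*Proof.* For $j=1,\dots,2m$, define $Q_j=2+N_1\cdots N_{j-1}$ and $N_j=2Q_j^{\,r}$. The inputs of *layer* $j$ are the pairs $(j,u)$ with $u\in[N_j]$. For $a\in\prod_j[N_j]$, put
$$h_a(j,u)=\begin{cases}\star&\text{if }u=a_j,\\(a_1,\dots,a_{j-1})&\text{otherwise.}\end{cases}$$
The numbers $L_j=\log_2(N_1\cdots N_j)$ satisfy $L_j+2\le(r+2)(L_{j-1}+2)$, which gives the stated sizes.

*The dimension.* Take two inputs in layers $j<j'$. A shattering set would contain a pattern with a prefix on the second input. That prefix fixes $a_j$, so the pattern has no 1-neighbor.

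Now take three inputs in one layer. A pattern has at most one $\star$, and its other entries are equal. Of two patterns that are 1-neighbors, one must have the form $(\star,p,p)$, and this pattern has no 2-neighbor. The dimension is therefore at most two.

*The risk.* Associate a distribution $\rho_g$ on $\mathcal H$ with each iterated vote $g$. For a voter it is the point mass, and for a vote of $g_1,\dots,g_T$ it is $\sum_tw_t\rho_{g_t}$.

At an input $x$ of layer $j$, the voters propose at most $Q_j$ outputs, even counting the symbol $\bot$ of Remark 1. Every convex plurality vote returns one of these outputs, and the winner carries weight at least $1/Q_j$. By induction on the rounds,
$$g(x)=c\quad\Longrightarrow\quad\rho_g\{h:h(x)=c\}\ge Q_j^{-r}.$$
Each voter outputs $\star$ on at most one input of layer $j$. So $g$ outputs $\star$ on at most $Q_j^r=N_j/2$ of these inputs.

Draw $a$ uniformly, and let $D_a$ be uniform on the $2m$ examples $((j,a_j),\star)$. With probability at least $1/2$, the test layer $j$ is absent from the sample. Then $a_j$ is uniform and independent of $g$, so $g$ errs with probability at least $1/2$. The last assertion follows from Remark 1. ∎

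### 4.3 Iterated Majorities of Three Are Optimal

Let $\operatorname{maj}(c_1,c_2,c_3)$ equal $c_2$ if $c_2=c_3$, and $c_1$ otherwise. This is the plurality vote with weights $(\frac37,\frac27,\frac27)$, known in algebra as the dual discriminator (Fried and Pixley, 1979).

Say that $f$ *respects clauses* if, for all $x,x',u,v$,
$$\big[\,h(x)=u\text{ or }h(x')=v\ \text{ for all }h\in\mathcal H\,\big]\quad\Longrightarrow\quad f(x)=u\text{ or }f(x')=v .$$
The next lemma combines the known structure of the relations preserved by $\operatorname{maj}$ (see also Cooper et al., 1994) with the interpolation argument of Baker and Pixley (1975). We include a proof to count the rounds.

**Lemma 4.** *Let $f$ be neutral and respect clauses. On any finite nonempty set $X_0$, it agrees with a classifier obtained from $\mathcal H$ by at most $3+\log_{5/4}|X_0|$ rounds of $\operatorname{maj}$.*

*Proof.* First take two inputs $x,x'$, and put $(p,q)=(f(x),f(x'))$. If they are equal or twins, then $(p,q)$ is a pattern. Otherwise, up to symmetry, there are patterns $(u,b)$ and $(u,b')$ with $b\ne b'$. For every pattern $(s,t)$,
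$$\operatorname{maj}\big((s,t),(u,b),(u,b')\big)=(u,t).$$
One round thus produces $(u,t)$ for every $t\in\mathcal H(x')$. This settles the case $p=u$.

Suppose that $p\ne u$, and take a pattern $(p,t)$. We may assume $t\ne q$. Since $f$ respects clauses, some pattern $(s,t')$ has $s\ne u$ and $t'\ne t$. Take also a pattern $(s',q)$. The second and third rounds are
$$\operatorname{maj}\big((p,t),(s,t'),(u,t')\big)=(p,t'),\qquad\operatorname{maj}\big((s',q),(p,t),(p,t')\big)=(p,q).$$

If $|X_0|\ge3$, split $X_0$ into three parts whose sizes differ by at most one. The complement of each part has at most $\frac45|X_0|$ elements. Match $f$ recursively on the three complements, and apply $\operatorname{maj}$. At every input of $X_0$, at least two of the three classifiers agree with $f$. ∎

**Theorem 6.** *For every class $\mathcal H$ of DS dimension at most $d$ and every $m\ge3$, some learner has expected risk at most $Cd/m$ and outputs a classifier obtained from $\mathcal H$ by finitely many applications of $\operatorname{maj}$. For finite $\mathcal X$, it uses at most $3+\log_{5/4}|\mathcal X|$ rounds.*

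*Proof.* Fix a deterministic rule that returns a voter consistent with its sample. Apply it to three disjoint parts of $S$ of size $\lfloor m/3\rfloor$, obtaining $h_1,h_2,h_3$. Take $f$ and $X_0$ from the second assertion of Lemma 1, and define
$$f'(x)=\begin{cases}c&\text{if at least two of }h_1(x),h_2(x),h_3(x)\text{ equal }c,\\f(x)&\text{if all three differ.}\end{cases}$$
This classifier is neutral. It also respects clauses: if each of $h_1,h_2,h_3$ satisfies one of two equalities, then two of them satisfy the same one, and so does $f'$.

Output the classifier that Lemma 4 gives for $f'$ and $X_0$. Its expected risk is at most
$$\frac{d+1}{m+1}+3\Pr\big(h_1(x)=h_2(x)\ne y\big).$$
Each $h_i$ may have large risk. However, Theorem 8 in Appendix A shows that two of them give the same wrong output with probability at most $Cd/m$. ∎

**Remark 3.** For votes of three, logarithmically many rounds are necessary. In the class of Theorem 5, replace every $N_j$ by $2\cdot3^r$. The dimension is still at most two, and $|\mathcal X|=4m\cdot3^r$. With $r$ rounds of $\operatorname{maj}$, at most $3^r$ voters are involved, so $\star$ is returned on at most half of each layer. The bound $1/4$ follows as before.

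## 5 Specialization to Multilabel Prediction

For $\mathcal Y=\{0,1\}^Q$, Laviolette et al. (2014) use the embedding $Y(y)=(2y-\mathbf 1)/\sqrt Q$. The vote then decides each of the $Q$ labels separately. We assume that ties are also resolved label by label, with a fixed default bit. Additional rounds do not help in this setting.

**Theorem 7.** *For every $m\ge1$ there is a finite multilabel class of DS dimension one with the following property. Let a learner use $m$ examples and output any number of rounds of votes with the multilabel embedding and arbitrary real weights. Then its expected risk is at least $1/4$ for some realizable distribution.*

*Proof.* Use the voters $\ell_a$ from the proof of Theorem 4, with the vertices as inputs. Encode each output $c$ by the binary vector whose only active label is $c$. This renaming preserves the DS dimension.

By induction on the rounds, label $c$ of the final prediction at $x$ depends on $x$ only through the set $\{a:\ell_a(x)=c\}$. Let $u$ and $v$ be rivals. By (3), label $v$ is predicted in the same way at the inputs $u$ and $v$. So the classifier cannot return both the code of $u$ at $u$ and the code of $v$ at $v$.

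Draw $a$ uniformly, and let the input be uniform on $a$. As before, the test vertex is unseen with probability at least $1/2$. It is then uniform among the completions of $P$, and the classifier is right on at most one of them. ∎

Theorem 2 does apply to this class, with the multilabel embedding in the second round. It is enough that the first round compares whole outputs.

## 6 Conclusion

In binary classification, one convex vote is an optimal learner. For complex outputs, one vote can fail to learn at all, and neither the embedding nor signed weights repair it. Optimality returns with a second round that uses signed weights, and for finite classes the $\mathcal C$-bound of that round has the optimal order as well. It also returns with convex plurality votes, provided that the number of rounds is unbounded.

Two questions remain. We do not know whether a single well-chosen embedding lets a bounded number of convex rounds succeed. We also do not know when the weights of Theorem 2 can be found directly, for instance by minimizing an empirical $\mathcal C$-bound, without calling a one-inclusion learner.

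## Appendix

## A The Bound Used in the Proof of Theorem 6

Let $h^*$ have risk zero. Let $S\mapsto h_S\in\mathcal H$ be any deterministic rule such that $h_S$ is consistent with $S\sim D^m$.

**Theorem 8.** *For independent samples $S,S'$ and a fresh input $x$,*
$$\Pr\big(h_S(x)=h_{S'}(x)\ne h^*(x)\big)\le Cd/m .$$

*Proof.* We adapt the dyadic decomposition that Aden-Ali et al. (2024) use in the binary case. Their argument relies on uniform convergence, which fails here and is replaced by Lemma 5 below.

Put $p_c(x)=\Pr_S(h_S(x)=c)$. For $i\ge1$, let
$$L_i(x)=\{c\ne h^*(x):2^{-i}<p_c(x)\le2^{1-i}\},\qquad\beta_i=\Pr\big(h_S(x)\in L_i(x)\big).$$
Then $|L_i(x)|\le2^i$ and $\Pr(L_i(x)\ne\emptyset)\le2^i\beta_i$. By Lemma 5, the number $b_i=m\beta_i/d$ satisfies
$$b_i\le C\ln^2(e+2\cdot4^ib_i).$$
If $b_i\ge1$, the right-hand side is $O(i^2+\ln^2b_i)$. Hence $b_i=O(i^2)$, with a universal constant. The probability in the statement equals
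$$\mathbf E_x\sum_{c\ne h^*(x)}p_c(x)^2\le\sum_{i\ge1}2^{1-i}\beta_i\le C\,\frac dm .\qquad∎$$

**Lemma 5.** *Fix lists $L(x)\subseteq\mathcal Y\setminus\{h^*(x)\}$ of size at most $\ell$, where $\ell\ge1$. Let $\mu=\Pr(L(x)\neq\emptyset)$. Then*
$$m\Pr\big(h_S(x)\in L(x)\big)\le Cd\,\ln^2\!\Big(e+\frac{2\ell m\mu}d\Big).$$

*Proof.* Draw $m$ pairs of independent examples. Use fair coins to put one example of each pair in $S$ and the other in a ghost sample. The left-hand side is $\mathbf EK$, where $K$ counts the ghost positions with $h_S(x)\in L(x)$.

Condition on the pairs. Call a position *active* if its list is nonempty, and let $n$ be the number of active positions. For $h\in\mathcal H$, let $U_h$ be the set of active positions where $h(x)\in L(x)\cup\{h^*(x)\}$. Note that $K=0$ when $U_{h_S}$ is empty. In particular, we may assume $n\ge1$.

We approximate $h$ on a nonempty $U_h$ by boosting, as in the compression schemes of David et al. (2016). Give each position of $U_h$ weight one. By Theorem 1(b), for any weights, some multiset of $4d$ positions of $U_h$, labeled by $h$, makes the one-inclusion learner disagree with $h$ on at most a quarter of the weight. Triple the weights of these disagreements, and repeat for $T=\lceil7\ln(e+n/d)\rceil$ steps.

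The final total weight is at most $n(3/2)^T$. A position missed in at least half of the steps has weight at least $3^{T/2}$. So the unweighted plurality of the $T$ predictors differs from $h$ on at most $n(\sqrt3/2)^T\le d$ positions of $U_h$.

This plurality is determined by $T$ multisets of size $4d$, taken from at most $n(\ell+1)$ labeled examples. All these pluralities therefore lie in a family $\mathcal G$ that does not depend on the coins, with
$$\ln|\mathcal G|\le4dT\ln\frac{e\,(n(\ell+1)+4d)}{4d}\le Cd\,\ln^2\!\Big(e+\frac{\ell n}d\Big).$$

Now take $h=h_S$. Every active training position lies in $U_h$, and $h=h^*$ there. So if $K\ge t\ge1$, some $g\in\mathcal G$ disagrees with $h^*$ on at least $t-d$ active positions, of which at most $d$ are in $S$.

Fix a $g$ with $k$ such disagreements, and let $Z$ count those that fall in $S$. A pair containing one of them contributes a factor $3/4$ to $\mathbf E\,2^{-Z}$. A pair containing two contributes $1/2\le(3/4)^2$. Hence $\Pr(Z\le d)\le2^d(3/4)^k$, and a union bound gives
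$$\Pr(K\ge t)\le|\mathcal G|\,2^d\,(3/4)^{t-d}.$$
Given the pairs, it follows that $\mathbf EK\le C(d+\ln|\mathcal G|)$. Finally, $\mathbf En=2m\mu$ and $s\mapsto\ln^2(e+s)$ is concave on $[0,\infty)$, so Jensen's inequality completes the proof. ∎
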